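# A Short Convergence Proof for Communication-Free Multi-Agent Control under Relative-Distance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Guo, Tumova and Dimarogonas for their two-mode controller. The setting is a connected team of planar single integrators with fixed control modes and goals, at least one active agent, and a sufficiently small design parameter. The theorem says that no link is ever lost and that, from almost every initial state, the whole team enters the goal region of one active agent. We replace the classification of critical points by two scalar computations: a force balance across a cut, and a Laplacian with respect to translations of the team. A single inequality, satisfied throughout the original parameter range, replaces eight thresholds. The proof also accounts for the creation of new links. Beyond basic analysis, it uses only the Łojasiewicz gradient inequality.

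**Keywords:** Multi-Agent Systems; Hybrid Systems; Potential Fields; Almost Global Convergence.

## 1. Introduction

Agents that must stay within sensing range of each other cannot pursue distant goals independently. Potentials that blow up at the sensing radius, combined with hysteresis in the creation of links, keep such a team connected [5]. It is harder to show that the team does not stall between competing goals.

In [3], Guo, Tumova and Dimarogonas address this difficulty for agents with local temporal-logic tasks. Their central result [3, Theorem 8] is that a two-mode controller brings the team to one active agent's goal from almost every initial state. Their task-level protocols are built on it. The proof uses six lemmas and thresholds $\varepsilon_0,\dots,\varepsilon_7$ to argue that the graph is complete at critical points, that critical points far from the goals are non-degenerate saddles, and that those near the goals are minima. A journal version appeared as [4]. Our numbering and comparisons refer to [3] only, and we know of no shorter proof elsewhere.

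Another approach to almost global convergence does without non-degeneracy. Precompact trajectories of analytic gradient flows converge [8, 1], and critical points with a negative Hessian eigenvalue attract only a null set. In [7, 11], the latter principle is derived for gradient descent from the center-stable manifold theorem; see [10] for a recent extension. In [9], the two principles are combined to study consensus on spheres.

We follow this second approach. Two facts about the critical points then suffice. First, the team has small diameter, which we obtain by summing forces across a cut, as one does for currents in an electrical network. Second, unless an active agent is near its goal, some translation of the team has negative curvature. This is the reasoning of Earnshaw's theorem in electrostatics, and the identity behind it is already in [3, Eq. (22)].

Our contribution is thus a shorter route to the same conclusion. It needs no determinant, no spectral estimate for the graph, no completeness of the graph, and no analysis of the minima. It also supplies a step not treated in [3]: the exceptional set remains null although the vector field jumps when links are created.

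Sec. 2 proves the two general facts about gradient flows, and Sec. 3 states the problem. Sec. 4 contains the proof of the theorem. Sec. 5 gives two examples, and Sec. 6 concludes.

## 2. Preliminaries

Vector norms are Euclidean, and *null* means of Lebesgue measure zero. A smooth map between manifolds of equal dimension sends null sets to null sets.

Let $W$ be real analytic on an open set $\Omega\subseteq\mathbb R^n$. A *strict saddle* of $W$ is a critical point at which $\nabla^2W$ has a negative eigenvalue. It may be degenerate or non-isolated.

The *Łojasiewicz inequality* [8, 1] states that for every $a\in\Omega$ there are $C>0$ and $\theta\in(0,1)$ such that
$$|W(x)-W(a)|^{1-\theta}\le C\,\|\nabla W(x)\|\qquad\text{for all $x$ near $a$.}$$

Both lemmas below are known. We prove the first by Łojasiewicz's argument, and the second by the classical invariant-cone argument together with the covering step of [11].

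**Lemma 1.** *A solution of $\dot x=-\nabla W(x)$ that stays in a compact subset of $\Omega$ for all $t\geq0$ converges to a critical point.*

*Proof.* Let $a$ be an accumulation point and normalize $W(a)=0$, so that $W(x(t))$ decreases to $0$. If it reaches $0$, the solution is at rest. Otherwise, the inequality gives $\|\dot x\|\le-\frac C\theta\frac{d}{dt}W(x)^\theta$ while $\|x-a\|\le\eta$, for any sufficiently small $\eta>0$. Choose $t_0$ with $\|x(t_0)-a\|+\frac C\theta W(x(t_0))^\theta<\eta$. Integration shows that $\|x(t)-a\|$ cannot reach $\eta$ after $t_0$. Hence $x(t)\to a$, and the limit of a solution is an equilibrium. ∎

**Lemma 2.** *The initial states whose solutions of $\dot x=-\nabla W(x)$ converge to a strict saddle form a null set.*

*Proof.* Let $H$ be the Hessian at a strict saddle, and choose $\lambda>0$ so that its negative eigenvalues are at most $-\lambda$. Let $P$ be the orthogonal projection onto the span of the corresponding eigenvectors. The reflection $R=2P-I$ satisfies $-RH\succeq\lambda P$. Take a closed ball $B\subset\Omega$ about the saddle on which $\|\nabla^2W-H\|\le\lambda/2$.

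If two solutions stay in $B$ for all $t\ge0$, their difference $w$ satisfies $\|\dot w+Hw\|\le\frac\lambda2\|w\|$. Therefore $q=w^TRw$ obeys
$$\dot q\ \ge\ 2\lambda\|Pw\|^2-\lambda\|w\|^2\ =\ \lambda q .$$
Since $q$ is bounded, $q(0)\le0$. Thus the closed set $K_B$ of states whose solutions stay in $B$ meets each line parallel to a fixed nonzero vector in the range of $P$ at most once. By Fubini's theorem, $K_B$ is null.

The interiors of countably many such balls cover all strict saddles. A solution converging to a strict saddle lies in one of the corresponding sets $K_B$ at some integer time. Each time map of the flow is a diffeomorphism between open sets, so the initial state lies in a countable union of null sets. ∎

## 3. Problem Formulation

### 3.1 Agent Dynamics and Network Structure

The model is that of [3]. Agent $i\in\mathcal N=\{1,\dots,N\}$ has position $x_i\in\mathbb R^2$ and dynamics $\dot x_i=u_i$. Write $\mathbf x=(x_1,\dots,x_N)$ and $x_{ij}=x_i-x_j$.

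Fix a sensing radius $r>0$ and a margin $\delta\in(0,r)$. A pair $\{i,j\}$ joins the edge set $E(t)$ as soon as $\|x_{ij}\|\le r-\delta$, and it remains there while $\|x_{ij}\|\le r$. At the starting time $T_s$, the graph $G(T_s)=(\mathcal N,E(T_s))$ is connected, its edges have length less than $r$, and all other pairs are at distance greater than $r-\delta$.

### 3.2 Goal Regions and Control Modes

The goal region $\pi_i$ of agent $i$ is a closed disc with center $c_i$ and radius at least $r_{\min}>0$.

**Assumption 1.** $\|c_i-c_j\|>2r_{\min}$ for $i\ne j$, and $\|c_i\|<c_{\max}$ for all $i$.

The agents in a fixed nonempty set $\mathcal N_a\subseteq\mathcal N$ are *active* and have $b_i=1$. The others are *passive* and have $b_i=0$. With $p_i=x_i-c_i$ and a design parameter $\varepsilon>0$, the controller is
$$u_i=-b_i\,d_i\,p_i-\sum_{j:\{i,j\}\in E(t)}h_{ij}\,x_{ij},\tag{1}$$
where $d_i=d(\|p_i\|^2)$ and
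$$d(s)=\frac{\varepsilon^3}{(s+\varepsilon)^2}+\frac{\varepsilon^2}{2(s+\varepsilon)},\qquad h_{ij}=\frac{r^2}{(r^2-\|x_{ij}\|^2)^2}.$$

Set
$$\beta= N(N-1)\,r^2\varepsilon^{3/2},\qquad \rho(\varepsilon)=\sqrt{3\varepsilon}+\tfrac38\beta .\tag{2}$$
In [3], $\varepsilon$ is required to be below a minimum $\varepsilon_{\min}$ of several thresholds. We need only one of them. By the definition of $\varepsilon_2$ in [3, Eq. (27)], the condition $\varepsilon<\varepsilon_{\min}$ implies
$$\sqrt{3N\varepsilon}+\sqrt{\beta\,c_{\max}}<r_{\min}.\tag{3}$$

### 3.3 Problem Statement

**Problem 1.** Prove [3, Theorem 8], namely that for $\varepsilon<\varepsilon_{\min}$:

1. every edge of $E(T_s)$ keeps length less than $r$; and
2. for all initial states outside a null set, there are a finite $T_f\geq T_s$ and $i^\star\in\mathcal N_a$ such that $x_j(T_f)\in\pi_{i^\star}$ for all $j\in\mathcal N$.

## 4. Solution

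We first show that every solution preserves its edges and converges. We then show that its limit is either near a goal or a strict saddle, and that the second case is exceptional.

### 4.1 Relative-Distance Maintenance

For an edge set $E$, let $\Omega_E=\{\mathbf x:\|x_{ij}\|<r\text{ for all }\{i,j\}\in E\}$. On this open set, the potential of [3] is
$$V_E(\mathbf x)=\sum_{\{i,j\}\in E}\phi_c(x_{ij})+\sum_{i\in\mathcal N_a}\phi_g(p_i),$$
where
$$\phi_c(v)=\frac{\|v\|^2}{2(r^2-\|v\|^2)},\qquad \phi_g(p)=\frac{\varepsilon^2\|p\|^2}{2(\|p\|^2+\varepsilon)}+\frac{\varepsilon^2}{4}\ln(\|p\|^2+\varepsilon).$$
It is real analytic, with $\nabla\phi_c(x_{ij})=h_{ij}x_{ij}$ and $\nabla\phi_g(p_i)=d_ip_i$. While $E(t)=E$, the closed loop is therefore $\dot{\mathbf x}=-\nabla V_E(\mathbf x)$. We denote the flow of this equation, with $E$ held fixed, by $\Phi^E_t$, and call its maximal trajectories *$E$-orbits*.

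Edge preservation follows from the energy argument of [5, 3].

**Theorem 3.** *For every $\varepsilon>0$, the closed-loop solution exists for all $t\ge T_s$, and every edge keeps length less than $r$. The edge set is eventually equal to a connected set $E_\infty$, and $\mathbf x(t)$ converges to a critical point of $V_{E_\infty}$.*

*Proof.* Let $E$ be connected. Every term of $V_E$ is bounded below, so on a sublevel set every term is also bounded above. This keeps the edge lengths away from $r$ and bounds the positions of the active agents. Connectivity then bounds all positions. Hence the sublevel sets are compact subsets of $\Omega_E$, and the flow cannot leave them in forward time.

The graph can therefore change only by gaining edges. A new edge has length $r-\delta$, so the same argument applies after each change. There are at most $\binom N2$ changes, and Lemma 1 applies after the last one. ∎

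### 4.2 Convergence Analysis

The next two lemmas contain all that we need about critical points.

**Lemma 4.** *If $E$ is connected and $\mathbf x$ is a critical point of $V_E$, then $\|x_{ij}\|\le\frac38\beta$ for all $i,j\in\mathcal N$.*

*Proof.* We have $h_{ij}\ge r^{-2}$ on every edge, and
$$d_i\|p_i\|\le\frac{3\varepsilon^2\|p_i\|}{2(\|p_i\|^2+\varepsilon)}\le\tfrac34\varepsilon^{3/2}.$$
Fix a unit vector $v\in\mathbb R^2$, and number the agents so that the projections $y_i=v^Tx_i$ satisfy $y_1\le\dots\le y_N$. For $k<N$, add the equations $v^Tu_i=0$ over $i\le k$. Edges within this group cancel, leaving
$$\sum_{\substack{\{i,j\}\in E\\ i\le k<j}}h_{ij}(y_j-y_i)=\sum_{i\le k}b_id_i\,v^Tp_i\le\tfrac34k\,\varepsilon^{3/2}.$$
The left sum is nonempty by connectivity, and each of its terms is at least $r^{-2}(y_{k+1}-y_k)\geq 0$. Hence $y_{k+1}-y_k\le\frac34kr^2\varepsilon^{3/2}$. Summing over $k$ gives $y_N-y_1\le\frac38\beta$, and $v$ was arbitrary. ∎

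**Lemma 5.** *If $E$ is connected and $\mathbf x$ is a critical point of $V_E$ that is not a strict saddle, then some $i^\star\in\mathcal N_a$ satisfies $\|x_j-c_{i^\star}\|\le\rho(\varepsilon)$ for all $j\in\mathcal N$.*

*Proof.* Since $\nabla^2V_E(\mathbf x)\succeq0$, the function $f(z)=V_E(x_1+z,\dots,x_N+z)$ on $\mathbb R^2$ has $\Delta f(0)\ge0$. The edge terms do not depend on $z$. For a goal term, with $s=\|p\|^2$,
$$\Delta\phi_g(p)=2\,\frac{d}{ds}\big(s\,d(s)\big)=\frac{2\varepsilon^3(\varepsilon-s)}{(s+\varepsilon)^3}+\frac{\varepsilon^3}{(s+\varepsilon)^2}.$$
Consequently,
$$0\le\Delta f(0)=\varepsilon^3\sum_{i\in\mathcal N_a}\frac{3\varepsilon-\|p_i\|^2}{(\|p_i\|^2+\varepsilon)^3}.$$
So $\|p_{i^\star}\|\le\sqrt{3\varepsilon}$ for some active agent $i^\star$. Now apply Lemma 4 and the triangle inequality. ∎

For a fixed graph, Lemma 2 would now finish the argument. A jump in a vector field, however, can send a set of positive measure into a null set. This does not happen here, because new edges pull the state further across the switching surface. Transversality of this kind is the usual regularity condition for hybrid systems [6].

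**Lemma 6.** *For each connected $E$ there is a null set $Z_E\subset\Omega_E$, which is a union of $E$-orbits, with the following property. If $E(T_s)=E$ and $\mathbf x(T_s)\notin Z_E$, then the limit of the closed-loop solution is not a strict saddle of $V_{E_\infty}$.*

*Proof.* We use downward induction on $|E|$. For a nonempty set $F$ of pairs outside $E$, put
$$U_F=\sum_{\{i,j\}\in F}\phi_c(x_{ij}),\qquad\text{so that}\qquad V_{E\cup F}=V_E+U_F .$$
Let $\kappa$ be the value of $\phi_c$ on vectors of length $r-\delta$, and define
$$\Sigma_F=\{\mathbf x\in\Omega_{E\cup F}:\ U_F=|F|\kappa,\ \ \nabla U_F^T\,\nabla V_{E\cup F}>0\}.$$
This is a smooth hypersurface transverse to the flow $\Phi^{E\cup F}$.

*Every switch from $E$ to $E\cup F$ occurs on $\Sigma_F$.* The distances of the pairs in $F$ reach $r-\delta$ from above, so $U_F$ reaches $|F|\kappa$ from above. Hence $\nabla U_F^T\nabla V_E\ge0$ at the switching state, and there
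$$\nabla U_F^T\,\nabla V_{E\cup F}\ge\|\nabla U_F\|^2>0.$$
The last inequality holds because $\mathbf x^T\nabla U_F=\sum_{\{i,j\}\in F}h_{ij}\|x_{ij}\|^2>0$.

*The $E$-orbits that meet $Y_F=\Sigma_F\cap Z_{E\cup F}$ have null union.* By transversality, $(\mathbf y,t)\mapsto\Phi^{E\cup F}_t(\mathbf y)$ is a local diffeomorphism from $\Sigma_F\times\mathbb R$ to $\mathbb R^{2N}$ near each $(\mathbf y,0)$. Where defined, it maps $Y_F\times\mathbb R$ into the null set $Z_{E\cup F}$. So $Y_F$ is null in $\Sigma_F$, and $Y_F\times\mathbb R$ is null in $\Sigma_F\times\mathbb R$. Its image under the smooth map $(\mathbf y,t)\mapsto\Phi^E_t(\mathbf y)$, taken on the open set where this map is defined, is therefore null.

Let $Z_E$ be the union of the $E$-orbits that converge to a strict saddle of $V_E$ or meet some $Y_F$. It is null by Lemma 2 and the preceding paragraph. A solution that starts outside $Z_E$ and never switches does not converge to a strict saddle. This settles the base case of the complete graph, where there is no $F$. If the solution first switches to $E\cup F$, it does so at a point of $\Sigma_F\setminus Y_F$. That point is outside $Z_{E\cup F}$, and the induction hypothesis applies. ∎

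These lemmas together solve Problem 1.

**Theorem 7.** *Consider the system of Sec. 3, with $G(T_s)$ connected and $\mathcal N_a\ne\emptyset$. Assume $\rho(\varepsilon)<r_{\min}$, which holds in particular whenever $\varepsilon<\varepsilon_{\min}$. Then:*

*(I) $\|x_{ij}(t)\|<r$ for all $\{i,j\}\in E(T_s)$ and all $t\ge T_s$.*

*(II) For every initial state outside a null set, there are $i^\star\in\mathcal N_a$ and $T_f\in[T_s,\infty)$ such that $x_j(t)\in\pi_{i^\star}$ for all $j\in\mathcal N$ and all $t\ge T_f$.*

*Proof.* Part (I) is contained in Theorem 3. For (II), exclude the union of the finitely many null sets $Z_E$. By Theorem 3 and Lemma 6, the solution converges to a critical point of $V_{E_\infty}$ that is not a strict saddle. By Lemma 5, all limiting positions lie within $\rho(\varepsilon)<r_{\min}$ of one active agent's center $c_{i^\star}$. They are interior points of $\pi_{i^\star}$, which proves (II).

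It remains to check that (3) implies $\rho(\varepsilon)<r_{\min}$. If $N=1$, then $\beta=0$ and the two conditions coincide. If $N\ge2$, Assumption 1 gives $2r_{\min}<\|c_1-c_2\|<2c_{\max}$. Then (3) forces $\beta<c_{\max}$, so $\beta\le\sqrt{\beta c_{\max}}$ and
$$\rho(\varepsilon)\le\sqrt{3N\varepsilon}+\sqrt{\beta c_{\max}}<r_{\min}.\qquad∎$$

**Remark 1.** The condition $\rho(\varepsilon)<r_{\min}$ involves neither $c_{\max}$ nor $\delta$. Assumption 1 is used only to compare it with $\varepsilon_{\min}$. If also $\frac38\beta<r-\delta$, then Lemma 4 shows that $E_\infty$ is complete.

## 5. Examples

*Parameter range.* The simulations in [3] use $N=4$, $r=8$, $r_{\min}=2$, $c_{\max}=40$ and $\varepsilon=0.03$. Here $3.99<\beta<4$, so $\rho(\varepsilon)<1.8$ and Theorem 7 applies. These values violate (3), because $\sqrt{\beta c_{\max}}>12$. They therefore lie outside the range given by the formula for $\varepsilon_{\min}$ in [3].

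*A stalled team.* Take two linked active agents with $c_2=-c_1=(a,0)$ and goal radii $r_{\min}<a$, and let $\varepsilon<\varepsilon_{\min}$. The state $x_2=-x_1=(y,0)$ is critical when $2yh_{12}=(a-y)d_1$. By the intermediate value theorem, this equation has a root with $0<y<\min\{a,r/2\}$. Neither goal region contains both agents, since neither contains their midpoint. Hence the exceptional set in Theorem 7 cannot be omitted.

At this state, let $M=\nabla^2f(0)$, with $f$ as in Lemma 5. Its trace is negative, since otherwise the proof of that lemma would place both agents in one region. But $M_{22}=d_1+d_2>0$, so $\det M<0$. The inequality $\det M>0$ in [3, Eq. (23)], on which the non-degeneracy argument there relies, thus fails in this example. Our proof uses only the trace.

## 6. Conclusion and Future Work

We have proved the convergence theorem of [3] on a larger parameter range, using one cut estimate and one Laplacian as the only information about critical points. Like the original theorem, our result concerns fixed modes and goals. We have not re-examined the task-level protocols of [3], which change them during a run. A natural next step is to track the exceptional set through those changes by the method of Lemma 6.

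## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] M. Guo. *Hybrid Control of Multi-robot Systems under Complex Temporal Tasks.* Doctoral thesis, KTH, 2016. (Background on the task-level setting.)

[3] M. Guo, J. Tumova and D. V. Dimarogonas. Communication-free multi-agent control under local temporal tasks and relative-distance constraints. arXiv:1410.8673, 2014.

[4] M. Guo, J. Tumova and D. V. Dimarogonas. Communication-free multi-agent control under local temporal tasks and relative-distance constraints. *IEEE Transactions on Automatic Control*, 61(12), 2016.

[5] M. Ji and M. Egerstedt. Distributed coordination control of multiagent systems while preserving connectedness. *IEEE Transactions on Robotics*, 23(4):693–703, 2007.

[6] N. J. Kong, J. J. Payne, J. Zhu and A. M. Johnson. Saltation matrices: the essential tool for linearizing hybrid dynamical systems. arXiv:2306.06862, 2023.

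[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.

[8] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 115–117, 1984.

[9] J. Markdahl, J. Thunberg and J. Gonçalves. Almost global consensus on the $n$-sphere. arXiv:1609.04885, 2016.

[10] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

[11] I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. arXiv:1605.00405, 2016.
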